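\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}{\mathfrak}
\newcommand{\evol}{\epsilon_{\mathrm{vol}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Wr}{Wr}
\numberwithin{equation}{section}

\begin{document}

\title{\bfseries A Short Proof of the Berezin Integral Formula
for Multicomponent Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a log-gas on the real line with positive integer charges,
fixed total charge and finite partition function, at an inverse
temperature which is the square of a positive integer. We give a short,
self-contained proof of Sinclair's formula for its partition function
as a Berezin integral, with the exponent of one fugacity corrected. The
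proof lists the particles from left to right and then differentiates a
single product. It treats even and odd charges together, and so also
gives the extension by Wolff and Wells to any number of odd species and
any total charge.
\end{abstract}

\section{Introduction}

Particles carrying positive integer charges are placed on the real
line, where they repel one another logarithmically and are confined by
an external field. Particles of equal charge make up a \emph{species}.
Two ensembles are associated with this picture:
\begin{enumerate}
\item the \emph{canonical} ensemble, which prescribes the size of every
species;
\item the (isocharge) \emph{grand canonical} ensemble, which prescribes
only the total charge.
\end{enumerate}
The partition function of the second is a polynomial whose coefficients
are the partition functions of the first. When the inverse temperature
is a perfect square, Sinclair \cite{S} expressed this polynomial as the
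Berezin integral of the exponential of an explicit form. He assumed two
parity conditions, which Wolff and Wells \cite{WW} later removed.

Our goal is a simpler proof of these results. If the particles are
listed from left to right, regardless of species, the absolute values
in the Boltzmann factor disappear. The sum over all states then becomes
the series solution of a linear equation $F'=F\wedge f$ in an exterior
algebra. Because an odd form squares to zero, this equation has a closed
solution, which can be checked in two lines.

\subsection{The Setup}

Throughout, $b$ and $N$ are positive integers, the inverse temperature
is $\beta=b^2$, and the total charge is $N$. The charges of the species
are distinct positive integers $\mathbf q=(q_1,\ldots,q_J)$, and the
potential is a measurable function $U:\R\to\R\cup\{+\infty\}$. Put
\[
K=bN,\qquad L_j=bq_j,\qquad w_j(x)=e^{-\beta q_jU(x)}.
\]
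A state with $n$ particles is described by a list of species
$\mathbf j=(j_1,\ldots,j_n)$ and a list of locations
$\mathbf x=(x_1,\ldots,x_n)$. Since $\beta q_jq_k=L_jL_k$, its Boltzmann
factor is
\[
\Omega_{\mathbf j}(\mathbf x)=\prod_{m=1}^n w_{j_m}(x_m)
\prod_{k<m}|x_m-x_k|^{L_{j_k}L_{j_m}}.
\]
This is unchanged when the same permutation is applied to $\mathbf j$
and $\mathbf x$. The \emph{population} of $\mathbf j$ is
$\mathbf M=(M_1,\ldots,M_J)$, where $M_j$ counts the entries equal to
$j$. We call $\mathbf M$ and $\mathbf j$ \emph{admissible} if
$\mathbf M\cdot\mathbf q=N$, that is, if $L_{j_1}+\cdots+L_{j_n}=K$.

The canonical and grand canonical partition functions are
\begin{equation}\label{eq:Z}
Z_{\mathbf M}=\frac1{M_1!\cdots M_J!}\int_{\R^n}
\Omega_{\mathbf j}(\mathbf x)\,d\mathbf x,
\qquad
Z_N(\mathbf z)=\sum_{\mathbf M\cdot\mathbf q=N}
z_1^{M_1}\cdots z_J^{M_J}Z_{\mathbf M}.
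\end{equation}
Here $\mathbf j$ is any list with population $\mathbf M$, and
$\mathbf z\in\R^J$ is the vector of \emph{fugacities}. Our only
further assumption on $U$ is that $Z_{\mathbf M}$ is finite for every
admissible $\mathbf M$.

\section{Forms, Berezin Integrals and Wronskians}

This section fixes notation and recalls the elementary facts about
exterior algebras that we use.

\subsection{The Berezin Integral}

Let $\mathbf e_1,\ldots,\mathbf e_K$ be the standard basis of $\R^K$.
As in \cite{S}, we write $\mf t:\underline L\nearrow\underline K$ for a
strictly increasing map from $\{1,\ldots,L\}$ to $\{1,\ldots,K\}$, and
$\epsilon_{\mf t}=\mathbf e_{\mf t(1)}\wedge\cdots\wedge
\mathbf e_{\mf t(L)}$. These elements are a basis of the exterior
algebra $\Lambda(\R^K)$, whose members we call \emph{forms}. The
\emph{Berezin integral} $\int\xi\,d\evol$ of a form $\xi$ is its
coefficient of $\evol=\mathbf e_1\wedge\cdots\wedge\mathbf e_K$.
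Ordinary integrals and derivatives of form-valued functions are taken
coefficient by coefficient.

\subsection{Parity and Exponentials}

A form is \emph{even} if all its components have even degree, and
\emph{odd} if all have odd degree. Even forms commute with every form.
Odd forms anticommute with one another, so an odd form has square zero.

A product of $K+1$ forms without constant term vanishes. For a form $G$
without constant term, $e^G=\sum_{m\ge0}G^{\wedge m}/m!$ is therefore a
polynomial in $G$. If $G$ is also even and depends on a real variable,
then $G$ commutes with $G'$, and $(e^G)'=e^G\wedge G'$ wherever $G'$
exists.

\subsection{Wronskians}

Fix monic polynomials $\mathcal P=(p_1,p_2,\ldots)$ with
$\deg p_r=r-1$. Set $D^a=\frac1{a!}\frac{d^a}{dx^a}$, and for
$\mf t:\underline L\nearrow\underline K$ let
\[
\Wr(\mathcal P_{\mf t};x)=
\det\big[D^{\ell-1}p_{\mf t(k)}(x)\big]_{k,\ell=1}^L .
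\]
With $v(x)=\sum_{r=1}^Kp_r(x)\mathbf e_r$, we represent a particle of
species $j$ at $x$ by the $L_j$-form
\[
A_j(x)=w_j(x)\;v(x)\wedge D^1v(x)\wedge\cdots\wedge D^{L_j-1}v(x).
\]
The coefficients of a wedge product of vectors are the maximal minors of
the matrix having those vectors as columns. Thus
\begin{equation}\label{eq:A}
A_j(x)=w_j(x)\sum_{\mf t:\underline{L_j}\nearrow\underline K}
\Wr(\mathcal P_{\mf t};x)\,\epsilon_{\mf t}.
\end{equation}

\section{Statement of Results}

By \eqref{eq:A}, the forms defined in \cite[(3.1) and (3.2)]{S} are
\[
\omega_j=
\begin{cases}
\displaystyle\int_\R A_j(x)\,dx & \text{if $L_j$ is even},\\[3mm]
\displaystyle\frac12\iint_{\R^2}A_j(x)\wedge A_j(y)\,\sgn(y-x)\,dx\,dy
& \text{if $L_j$ is odd}.
\end{cases}
\]
We discard any species that occurs in no admissible population. Such a
species does not appear in $Z_N$. Nor can it affect the Berezin
integrals below, since in them $z_1^{M_1}\cdots z_J^{M_J}$ multiplies a
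form of degree $b\,\mathbf M\cdot\mathbf q$. For the remaining species
$A_j$ is integrable (Section~\ref{sec:conv}), so all our integrals
converge absolutely.

\begin{thm}[Sinclair]\label{thm:S}
Let $\beta=b^2$, and let $Z_{\mathbf M}$ be finite for all admissible
$\mathbf M$. If $K$ is even and at most one $L_j$ is odd, then
\[
Z_N(\mathbf z)=\int\exp\bigg\{\sum_{L_j\ \mathrm{even}}z_j\omega_j
+\sum_{L_j\ \mathrm{odd}}z_j^2\omega_j\bigg\}\,d\evol .
\]
\end{thm}

\begin{rem}
In the arXiv version of \cite[Theorem 3.1]{S} the odd species carries
$z_j$ instead of $z_j^2$. With $Z_N$ defined by \eqref{eq:Z} the square
is necessary, because that $\omega_j$ accounts for two particles. For
example, if $J=b=q_1=1$ and $N=2$, then $\omega_1=Z_{(2)}\evol$ and
$Z_N=z_1^2Z_{(2)}$. The printed formula is the one above if its $z_j$ is
read as the fugacity of a pair. The correct exponent already appears in
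\cite{WW}.
\end{rem}

The parity conditions would not shorten our argument, so we prove the
formula without them. Define an odd form and an even form by
\begin{align*}
\alpha(\mathbf z)&=\sum_{L_j\ \mathrm{odd}}z_j\int_\R A_j(x)\,dx,\\
\omega(\mathbf z)&=\sum_{L_j\ \mathrm{even}}z_j\int_\R A_j(x)\,dx
+\sum_{L_j,L_k\ \mathrm{odd}}z_jz_k\iint_{x<y}A_j(x)\wedge A_k(y)\,dx\,dy,
\end{align*}
where the last sum is over ordered pairs $(j,k)$, including those with
$j=k$.

\begin{thm}[Wolff and Wells]\label{thm:main}
Let $\beta=b^2$, and let $Z_{\mathbf M}$ be finite for all admissible
$\mathbf M$. Then, whatever the parities of $K$ and the $L_j$,
\[
Z_N(\mathbf z)=\int e^{\omega(\mathbf z)}\wedge
\big(1+\alpha(\mathbf z)\big)\,d\evol .
\]
\end{thm}

Theorem~\ref{thm:S} is a special case. When $K$ is even, the odd form
$e^{\omega(\mathbf z)}\wedge\alpha(\mathbf z)$ has Berezin integral
zero. When $L_j$ is odd, $A_j(x)\wedge A_j(y)\sgn(y-x)$ is symmetric in
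$x$ and $y$, so $\omega_j=\iint_{x<y}A_j(x)\wedge A_j(y)\,dx\,dy$. Hence,
if at most one $L_j$ is odd, $\omega(\mathbf z)$ is the exponent in
Theorem~\ref{thm:S}.

Neither formula is new. The cases of a single species with $L_1=1$ or
$L_1=2$ follow from de Bruijn's identities \cite{dB}. For a single
species in general, see Luque and Thibon \cite{LT} when $L_1$ is even
and Sinclair \cite{S0} for both parities. The proof of
Theorem~\ref{thm:S} in \cite{S} takes the Laplace expansion of a
confluent Vandermonde determinant and reassembles its terms. An odd
species needs a second argument, which writes a product of signs as a
Pfaffian and then imports an identity from \cite[Section 4.2]{S0}. Wolff
and Wells develop generalized de Bruijn identities in the shuffle
algebra, apply them to each population, and then sum over populations
\cite[Sections 4--6]{WW}. Theorem~\ref{thm:main} combines their Theorems
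3.1--3.3. For odd $K$ they adjoin a basis vector, and the identity
$e^{\omega+\alpha\wedge\mathbf e_{K+1}}
=e^\omega\wedge(1+\alpha\wedge\mathbf e_{K+1})$ converts their statement
into ours.

The proof below has no expansion into minors, no Pfaffian or shuffle
identity, and no division into cases. The calculation \eqref{eq:key}
takes the place of all of these.

The ingredients have precedents. Ordered domains of integration are used
in \cite{dB,LT,WW}. The representation of a particle by
$v\wedge D^1v\wedge\cdots\wedge D^{L-1}v$ is explained in
\cite[Section 4]{S26}, where Fubini's theorem then gives a very short
proof for one species with $L$ even; odd $L$ is set aside there.
Lemma~\ref{lem:V} is the confluent Vandermonde identity \cite{Me}, and we
include the classical proof by the Newton basis. Lemma~\ref{lem:key} is
a Magnus expansion \cite{Ma} that stops at its second term. Its closest
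antecedent known to us is in \cite[Sections 3.2 and 4.2]{LT}, where a
discrete ordered product of exponentials of $1$-forms is evaluated by a
terminating Hausdorff series. What we add is the observation that the
whole grand canonical sum is the top coefficient of one ordered
exponential, which can be evaluated directly by differentiation.

\section{The Proof of Theorem~\ref{thm:main}}

The proof occupies Sections~\ref{sec:V}--\ref{sec:key}. It uses the
integrability of the $A_j$, which is evident when the weights have
finite moments. Section~\ref{sec:conv} checks, independently of the
rest, that it follows from our hypothesis.

\subsection{The Boltzmann Factor as a Wedge Product}\label{sec:V}

\begin{lemma}\label{lem:V}
If $x_1\le\cdots\le x_n$, then
\[
\int A_{j_1}(x_1)\wedge\cdots\wedge A_{j_n}(x_n)\,d\evol=
\begin{cases}
\Omega_{\mathbf j}(\mathbf x)&\text{if $\mathbf j$ is admissible},\\
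0&\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
The product has degree $K$ exactly when $\mathbf j$ is admissible. In
that case the left side is $\prod_mw_{j_m}(x_m)$ times
$\det[D^ap_r(x_m)]$. The rows are indexed by $r$, and the columns by the
pairs $(m,a)$ with $0\le a<L_{j_m}$, in lexicographic order.

Replacing $p_1,\ldots,p_K$ by other monic polynomials of degrees
$0,\ldots,K-1$ multiplies this matrix by a unitriangular one. We may
therefore use the polynomials
\[
p_{(m,a)}(x)=(x-x_m)^a\prod_{k<m}(x-x_k)^{L_{j_k}},
\]
again in lexicographic order. Now $D^cp_{(m,a)}(x_k)=0$ whenever $(k,c)$
precedes $(m,a)$, so the matrix is triangular. Its diagonal entries are
$D^ap_{(m,a)}(x_m)=\prod_{k<m}(x_m-x_k)^{L_{j_k}}$. The determinant is
thus $\prod_{k<m}(x_m-x_k)^{L_{j_k}L_{j_m}}$, and each difference
$x_m-x_k$ is non-negative.
\end{proof}

\subsection{Ordering the Particles}\label{sec:order}

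Let $\Delta_n=\{\mathbf x\in\R^n:x_1<\cdots<x_n\}$. Split the integral in
\eqref{eq:Z} according to the $n!$ orderings of the coordinates, and in
each piece relabel the particles from left to right. Every list with
population $\mathbf M$ arises from exactly $M_1!\cdots M_J!$ orderings,
so
\[
Z_{\mathbf M}=\sum_{\mathbf j\text{ of population }\mathbf M}\;
\int_{\Delta_n}\Omega_{\mathbf j}(\mathbf x)\,d\mathbf x .
\]
Set $f(x)=\sum_jz_jA_j(x)$. Multiplying out
$f(x_1)\wedge\cdots\wedge f(x_n)$ gives one term for each list
$\mathbf j$ of length $n$, with coefficient $z_{j_1}\cdots z_{j_n}$. An
admissible list has length at most $K$. Lemma~\ref{lem:V} therefore gives
\begin{equation}\label{eq:series}
Z_N(\mathbf z)=\int\bigg\{1+\sum_{n=1}^K\int_{\Delta_n}
f(x_1)\wedge\cdots\wedge f(x_n)\,d\mathbf x\bigg\}\,d\evol .
\end{equation}

\subsection{The Product Rule}\label{sec:key}

\begin{lemma}\label{lem:key}
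Let $f:\R\to\Lambda(\R^K)$ be integrable and without constant term.
Write $f=g+h$ with $g$ even and $h$ odd, and put
\[
H(y)=\int_{-\infty}^yh(x)\,dx,\qquad
G(y)=\int_{-\infty}^y\big(g(x)+H(x)\wedge h(x)\big)\,dx.
\]
Then
\[
1+\sum_{n=1}^K\int_{\Delta_n}f(x_1)\wedge\cdots\wedge f(x_n)\,d\mathbf x
=e^{G(\infty)}\wedge\big(1+H(\infty)\big).
\]
\end{lemma}

\begin{proof}
Let $F=(1+H)\wedge e^G$. The functions $H$ and $G$ are bounded and
absolutely continuous, and hence so is $F$, which is a polynomial in
them. Since $G$ is even and $H\wedge H=0$, almost everywhere we have
\begin{equation}\label{eq:key}
\begin{aligned}
F'&=e^G\wedge\big(h+(1+H)\wedge(g+H\wedge h)\big)\\
&=e^G\wedge(1+H)\wedge(g+h)\;=\;F\wedge f.
\end{aligned}
\end{equation}
As $F(-\infty)=1$, it follows that
\[
F(y)=1+\int_{-\infty}^yF(x)\wedge f(x)\,dx .
\]
Take $y=\infty$ and substitute this equation into itself $K$ times. The
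result is the asserted formula with the extra term
\[
\int_{\Delta_{K+1}}F(x_1)\wedge f(x_1)\wedge\cdots\wedge f(x_{K+1})\,
d\mathbf x,
\]
which vanishes because its integrand has $K+1$ factors without constant
term.
\end{proof}

For $f=\sum_jz_jA_j$ we have $g=\sum_{L_j\text{ even}}z_jA_j$ and
$h=\sum_{L_j\text{ odd}}z_jA_j$. Hence $H(\infty)=\alpha(\mathbf z)$ and
\[
G(\infty)=\int_\R g(x)\,dx+\iint_{x<y}h(x)\wedge h(y)\,dx\,dy
=\omega(\mathbf z).
\]
Lemma~\ref{lem:key} now turns \eqref{eq:series} into
Theorem~\ref{thm:main}. \qed

\subsection{Convergence of the Integrals}\label{sec:conv}

We show that $A_j$ is integrable if $M_j>0$ for some admissible
$\mathbf M$ with $Z_{\mathbf M}<\infty$. We may assume that
$S=\{x:U(x)<\infty\}$ has positive measure, since otherwise $A_j=0$
almost everywhere.

Choose a list $\mathbf j$ of population $\mathbf M$ with $j_1=j$. By
Tonelli's theorem, for almost every $(x_2,\ldots,x_n)\in S^{n-1}$ the
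function $w_j|Q|$ is integrable, where
\[
Q(x)=\prod_{m=2}^n(x-x_m)^{L_jL_{j_m}}
\]
has degree $d=L_j(K-L_j)$. Choose two such polynomials $Q_1,Q_2$ with no
common root; if $n=1$, both are $1$. Then
$|Q_1(x)|+|Q_2(x)|\ge c(1+|x|)^d$ for some $c>0$, so $w_j(x)(1+|x|)^d$ is
integrable. Each Wronskian in \eqref{eq:A} is a polynomial of degree at
most $\sum_{k=1}^{L_j}(\mf t(k)-k)\le d$. Therefore $A_j$ is
integrable. \qed

\end{document}
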